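# Sharp mesh conditions for a semi-Lagrangian scheme with finitely many controls on stratified domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-Lagrangian scheme of Cacace and Camilli for control problems on stratified domains is analysed for convex sets of velocities, but it is implemented with $m$ equally spaced directions. We show that the convergence of the implemented scheme depends on the arithmetic of $m$. We consider coordinate stratifications of $\mathbb R^N$ with a constant speed on each stratum, take $m\ge 8$ divisible by $4$, and set $d=\varphi(m)/2$, where $\varphi$ is Euler's function. The scheme with time step $h$ and mesh size $\Delta x$ converges to the value function if $h^d\ll\Delta x\ll h$. If the step lengths, measured in cells, stay away from the integers, $h^{d+1/2}\ll\Delta x\ll h$ is enough. Both exponents are sharp. When the open strata carry the same data and $\Delta x\ll h^{d+1/2}$, the scheme converges in $L^1_{\rm loc}$ to the solution of the problem with all lower dimensional strata removed. For resonant step lengths, this happens as soon as $\Delta x\ll h^d$.

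## 1 Introduction

The value function of a control problem on a stratified domain depends on data prescribed on sets of measure zero, such as a fast road or an isolated target. These problems were introduced by Bressan and Hong [7], and a general viscosity theory is due to Barles and Chasseigne [4]. A numerical method has to detect such thin sets.

In [8], Cacace and Camilli proposed a semi-Lagrangian scheme on a mesh adapted to the stratification, with a convergence theorem under the condition $\Delta x/h\to0$. Their theorem assumes convex sets of velocities. Their software `HJSD` uses instead a finite set of unit directions in the open strata, namely the vertices of a regular $m$-gon in the plane. A finite set and its convex hull give the same Hamiltonians and the same value function, and the scheme is monotone, stable and consistent in both cases. However, with unit directions every step crosses many cells, while the data of a thin stratum are available only at the nodes lying on it. We ask whether the scheme still converges.

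The answer depends on $d=\varphi(m)/2$, the degree of the algebraic number $\cos(2\pi/m)$. Let $\lambda=bh/\Delta x$ be the length in cells of a step with speed $b$. Suppose that $\Delta x\asymp h^\gamma$ and that the open strata carry the same data. Theorems 5.2 and 5.3 then give the following picture.

| Mesh | Limit of the scheme |
|---|---|
| $1<\gamma<d$ | the value function $\mathbf U$ |
| $d<\gamma<d+\frac12$ | $\mathbf U$ if $\lambda$ stays away from $\mathbb Z$, and $\mathbf U_0$ along suitable integers $\lambda$ |
| $\gamma>d+\frac12$ | $\mathbf U_0$ |

Here $\mathbf U_0$ is the value function of the problem without thin strata. Convergence to $\mathbf U$ is locally uniform, and convergence to $\mathbf U_0$ is in $L^1_{\rm loc}$. Thus refining the mesh can destroy convergence, and in the middle range a change of half a cell in the step length can change the limit. The choice $h=\sqrt{\Delta x}$, whose order is the one used in [8], is safe for $m\ge16$ and can fail for $m=8$ and $m=12$. For a point target in the plane, we also determine the error due to this effect for every large $\lambda$, up to a logarithmic factor.

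The two exponents have a simple origin. Sums of $n$ directions locate a point up to $\lambda n^{1-d}$ cells. The remaining distance has to be covered by numerical diffusion, which spreads over $\sqrt n$ cells for most $\lambda$ and is much weaker at resonant values. Convergence requires $nh\to0$.

We have not found this question in the literature. Semi-Lagrangian schemes for target problems go back to Bardi and Falcone [3], see also [11]. The first order estimates of Akian and Liu [1] use the whole sphere of directions and a semiconcave distance to the target, which excludes points. Bicchi, Marigo and Piccoli [6] showed that arithmetic decides whether the reachable set of a system with finitely many controls is dense or discrete. Our problem needs a quantitative form of density, combined with the effect of interpolation. We use the Markov chain interpretation of monotone schemes [12], as is done for error estimates in [1, 10], together with classical tools from Diophantine approximation [9] and random walks [13].

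Throughout, $m\ge 8$ is a fixed multiple of $4$, the strata are parallel to the axes, and the speed is constant on each stratum, as in the tests of [8]. We work in the whole space and do not treat variable speeds.

Section 2 describes the control problem, and Section 3 the scheme. In Section 4, we estimate the number of steps needed to hit a node. Section 5 contains the main theorems. In Section 6, we apply them to parameters and examples related to `HJSD`.

## 2 Control problems with finitely many directions on stratified domains

Let $N\ge2$ and let $m\geq 8$ be a multiple of $4$. Set
$$\theta_j=\frac{2\pi j}m,\qquad P_m=\{(\cos\theta_j,\sin\theta_j):0\le j<m\},\qquad \alpha=2\cos\frac{2\pi}m .$$
The number $\alpha$ is an algebraic integer of degree $d=\varphi(m)/2\ge2$, and all its conjugates are real. Since $4$ divides $m$, the points of $P_m$ have coordinates in $K=\mathbb Q(\alpha)$.

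Fix finitely many hyperplanes of the form $\{x_i=\text{const}\}$. They divide $\mathbb R^N$ into *faces*, which are products of points and open intervals. We make the following assumptions in the whole paper.

* **[H0]** $\mathbb R^N$ is partitioned into strata. Each stratum $S$ is a union of faces and is relatively open in a translate of a coordinate subspace $V_S$. We call $S$ *open* if $V_S=\mathbb R^N$, and *thin* otherwise.
* **[H1]** Each stratum has a constant speed $b_S>0$, a constant discount factor $c_S>0$ and a bounded, uniformly continuous cost $\ell_S:\mathbb R^N\to\mathbb R$. Its control set $A_S\subset V_S$ is finite, nonempty and invariant under the change of sign of any coordinate.
* **[H2]** All open strata have the same control set $A$. If $N=2$, then $A=P_m$. If $N\ge3$, then $A\subset K^N$ is a set of unit vectors containing $\cos\theta_j\,e_i+\sin\theta_j\,e_N$ for all $j$ and all $i<N$.

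For $N=3$, an example is the set of unit vectors whose latitude and longitude are multiples of $2\pi/m$.

Set $\mathcal S(x)=\{S:x\in\overline S\}$ and
$$\mathbf{BCL}(x)=\operatorname{co}\{(b_Sa,c_S,\ell_S(x)):S\in\mathcal S(x),\ a\in A_S\}.$$
This map is bounded and upper semicontinuous, with compact convex values. A *trajectory* from $x$ is a Lipschitz solution of $(\dot X,\dot D,\dot L)\in\mathbf{BCL}(X)$ starting at $(x,0,0)$. The value function is
$$\mathbf U(x)=\inf\int_0^\infty e^{-D(t)}\dot L(t)\,dt,$$
the infimum being over all trajectories from $x$. For its characterization as a stratified solution of a Hamilton-Jacobi equation, see [4, 8]. We only use the definition. Note that $\mathbf U$ is built from the same finite control sets as the scheme, so angular resolution contributes nothing to the errors studied below.

We write $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$. The constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $m$ and on the data, but not on $h$, $\Delta x$ or $\lambda$.

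## 3 The semi-Lagrangian scheme and its Markov chain

The nodes are the points of $\Delta x\,\mathbb Z^N$. We only consider *adapted* values of $\Delta x$, for which the hyperplanes of Section 2 are grid hyperplanes, and we assume that such values exist. Each cell is divided into $N!$ simplices along the diagonal $\mathbf 1=(1,\dots,1)$ (the Kuhn triangulation). This gives two triangles in the plane and six tetrahedra in space.

The scheme of [8] looks for a bounded, continuous, piecewise linear function $u=u_{h,\Delta x}$ such that
$$u(x)=\min_{S\in\mathcal S(x)}\ \min_{a\in A_S}\big\{(1-c_Sh)\,u(x+hb_Sa)+h\ell_S(x)\big\},\qquad x\in\Delta x\,\mathbb Z^N. \tag{3.1}$$
For $h\max_S c_S<1$, the right-hand side is a contraction. Hence $u$ exists, is unique, and is bounded independently of $h$ and $\Delta x$.

Given $\lambda>0$ and a control $a$, define the random vector
$$\xi_a=\lfloor\lambda a+t\mathbf 1\rfloor\in\mathbb Z^N,$$
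where $t$ is uniform on $[0,1]$ and the integer part is taken in each coordinate. Its values are the vertices of a simplex containing $\lambda a$, and their probabilities are the barycentric coordinates of $\lambda a$. Therefore
$$u(x+hb_Sa)=\mathbb E\,u(x+\Delta x\,\xi_a)\qquad\text{for }\lambda=\lambda_S:=\frac{b_Sh}{\Delta x}.$$
We have $\mathbb E\xi_a=\lambda a$, and $\xi_{-a}$ has the law of $-\xi_a$. Let $\pi$ be one of the linear forms $z_i$ or $z_i-z_j$. Then $\pi(\xi_a)$ is an integer at distance less than $1$ from its mean, so
$$\tfrac12\|\lambda\pi(a)\|\le\operatorname{Var}\pi(\xi_a)\le\|\lambda\pi(a)\|. \tag{3.2}$$

A *strategy* chooses $S_k\in\mathcal S(X_k)$ and $a_k\in A_{S_k}$ as functions of the past. It defines a chain $X_{k+1}=X_k+\Delta x\,\xi_{a_k}$, with $\lambda=\lambda_{S_k}$ and an independent $t$ at each step. We have
$$X_k=X_0+h\sum_{j<k}b_{S_j}a_j+M_k,\qquad \mathbb E\max_{j\le k}|M_j|^2\lesssim k\,\Delta x^2, \tag{3.3}$$
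where $M$ is a martingale and the estimate is Doob's inequality. Equation (3.1) is the dynamic programming equation of this chain. Since $u$ and the costs are bounded, for every strategy starting at $x$ and every integrable stopping time $\tau$,
$$u(x)\le\mathbb E\,u(X_\tau)+Ch\,\mathbb E\tau. \tag{3.4}$$

We call *free chain* the process $Z_{k+1}=Z_k+\xi_{a_k}$ on $\mathbb Z^N$, with $a_k\in A$ and a fixed $\lambda$. If only the polygon in the plane of $e_i,e_N$ is used, the other coordinates do not move, and we obtain a copy of the free chain on $\mathbb Z^2$.

## 4 Hitting a node with finitely many directions

Define
$$\sigma(\lambda)=\max_j\|\lambda(\cos\theta_j-\sin\theta_j)\|,\qquad n(\lambda)=\Big(\frac{\lambda^2}{\sigma(\lambda)}\Big)^{\frac1{2d-1}},$$
$$\kappa(\lambda)=\min\Big\{\log\big(2+n(\lambda)\sigma(\lambda)\big),\ \frac1{\|\lambda\|}\Big\},$$
with $1/0=\infty$. We will see that $\sigma$ measures the numerical diffusion in its weakest direction, and that $n$ is, up to the factor $\kappa$, the number of steps needed to hit a node in the plane. The definition of $n$ is equivalent to
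$$\lambda\, n^{1-d}=\sqrt{n\sigma}. \tag{4.1}$$

The first two lemmas adapt classical arguments on bases of number fields, which go back to Perron (see [9, Chapter V]).

**Lemma 4.1.** *For large $\lambda$, we have $\sigma\gtrsim\lambda^{-1/(d-1)}$. Moreover,*
$$n\sigma\gtrsim1,\qquad n\ge\lambda^{\frac2{2d-1}},\qquad n\kappa\lesssim\lambda^{\frac1{d-1}}\le\lambda. \tag{4.2}$$

*Proof.* The real number $\alpha^k=(e^{i\theta_1}+e^{-i\theta_1})^k$ is a sum of $2^k$ numbers $e^{i\theta_j}$. Taking the real part minus the imaginary part, we get $\|\lambda\alpha^k\|\le2^k\sigma$. For $0\le k<d$, let $p_k$ be an integer nearest to $\lambda\alpha^k$, and define $\beta\in K$ by $\operatorname{Tr}(\beta\alpha^k)=p_k$. Then $\beta$ belongs to the lattice dual to $\mathbb Z[\alpha]$. Hence $q\beta$ is an algebraic integer, for an integer $q\geq1$ depending only on $m$.

Let $\alpha_l,\beta_l$ be the conjugates, with $\alpha_1=\alpha$ and $\beta_1=\beta$. We have
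$$(\beta_1-\lambda)\alpha_1^k+\sum_{l\ge2}\beta_l\alpha_l^k=O(\sigma),\qquad0\le k<d.$$
Inverting the Vandermonde matrix gives $\beta_1=\lambda+O(\sigma)$ and $\beta_l=O(\sigma)$ for $l\ge2$. In particular, $\beta\neq0$ for large $\lambda$, and
$$q^{-d}\le|\beta_1\cdots\beta_d|\lesssim\lambda\sigma^{d-1}.$$
This proves the first claim. It also shows that $\rho:=\sqrt{n\sigma}=(\lambda\sigma^{d-1})^{1/(2d-1)}$ is bounded away from zero. The lower bound on $n$ follows from $\sigma\le1$. Finally, by (4.1),
$$n\kappa\le\lambda^{\frac1{d-1}}\rho^{-\frac1{d-1}}\log(2+\rho^2)\lesssim\lambda^{\frac1{d-1}}.\qquad\square$$

**Lemma 4.2.** *For every $R>0$ there is $C$ with the following property. Given an integer $k\ge1$ and $y\in\mathbb R^2$ with $|y|\le R$, there is a sequence of at most $Ck$ elements of $P_m$ whose sum is within $Ck^{1-d}$ of $y$ and whose partial sums are bounded by $C$.*

*Proof.* By Dirichlet's theorem on linear forms, there is a nonzero $\eta=\sum_{j<d}q_j\alpha^j$ with integers $q_j=O(k)$ and $|\eta|\le k^{1-d}$. Its conjugates are $O(k)$.

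The vectors of conjugates of the elements of $\mathbb Z[\alpha]$ form a lattice in $\mathbb R^d$. Choose $\beta\in\mathbb Z[\alpha]$ whose vector is at distance $O(1)$ from $(y_1/\eta,0,\dots,0)$. Then $\gamma_1=\eta\beta$ satisfies $|\gamma_1-y_1|\lesssim k^{1-d}$. All its conjugates are $O(k)$, so its coordinates in the basis $(\alpha^j)_{j<d}$ are $O(k)$. Construct $\gamma_2$ in the same way for $y_2$. Since $-1$ and $i$ are $m$-th roots of unity, $\gamma=\gamma_1+i\gamma_2$ can be written as $\sum_jk_je^{i\theta_j}$ with integers $0\le k_j\lesssim k$.

It remains to order the terms, which is an elementary case of the Steinitz lemma. Assign the times $1/k_j,2/k_j,\dots,1$ to the copies of $e^{i\theta_j}$, and sort all terms by time, breaking ties arbitrarily. A partial sum ending at time $t$ contains $tk_j+O(1)$ copies of $e^{i\theta_j}$. Hence it equals $t\gamma+O(m)$. $\square$

**Proposition 4.3.** *Consider the free chain on $\mathbb Z^2$. For every $R>0$ there are $C$ and an integer $R'$ with the following property. For large $\lambda$, there are $T\ge1$ and $p\in(0,1]$ with*
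$$T/p\le C\,n(\lambda)\kappa(\lambda)$$
*such that, from every $z\in\mathbb Z^2$ with $|z|\le R\lambda$, some strategy stops after at most $T$ steps, never leaves the disc of centre $0$ and radius $R'\lambda$, and ends at $0$ with probability at least $p$.*

*Proof.* **Step 1: the size of the diffusion.** The vector $\xi_a$ takes its values at the vertices of a triangle with sides $e_1$, $e_2$, $e_1+e_2$, up to sign. For a side $f$, let $w_f(a)$ be the product of the probabilities of its two endpoints. For a linear form $\pi$ and $\omega\in\mathbb R^2$,
$$\operatorname{Var}\pi(\xi_a)=\sum_fw_f(a)\pi(f)^2,\qquad1-|\mathbb Ee^{i\omega\cdot\xi_a}|^2=2\sum_fw_f(a)\big(1-\cos(\omega\cdot f)\big). \tag{4.3}$$
Label the sides $f_1,f_2,f_3$ so that the numbers $w_l=\sum_{a\in P_m}w_{f_l}(a)$ satisfy $w_1\ge w_2\ge w_3$.

Each of the forms $z_1$, $z_2$, $z_1-z_2$ vanishes on one side and equals $\pm1$ on the other two. Hence $w_2+w_3$ is the smallest of the three sums $\sum_a\operatorname{Var}\pi(\xi_a)$. By (3.2), the sum for $z_1-z_2$ is comparable to $\sigma$. The sums for $z_1$ and $z_2$ are equal, because $P_m$ is invariant under the exchange of coordinates. They are $\gtrsim\sigma$ by (3.2) and the triangle inequality for $\|\cdot\|$. Therefore
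$$\sigma\asymp w_2\le w_1\lesssim1. \tag{4.4}$$
The pair $(f_1,f_2)$ is a basis of $\mathbb Z^2$, and $f_3=\pm f_1\pm f_2$. For $y=y^{(1)}f_1+y^{(2)}f_2$, set
$$Q(y)=\frac{(y^{(1)})^2}{w_1}+\frac{(y^{(2)})^2}{w_2}.$$

**Step 2: approaching the origin.** Apply Lemma 4.2 with $k=\lceil n\rceil$ and $y=-z/\lambda$, and use the resulting $O(n)$ controls. Let $Y$ be the final position. By (4.1) and (4.4),
$$|\mathbb EY|^2\lesssim\lambda^2n^{2-2d}=n\sigma\lesssim nw_2.$$
By (4.3), $\operatorname{Var}Y^{(l)}\lesssim n(w_l+w_3)\lesssim nw_l$ for $l=1,2$. Hence $\mathbb EQ(Y)\lesssim n$, and for a suitable constant $C_1$ the inequality
$$Q(Y)\le C_1n \tag{4.5}$$
holds with probability at least $1/2$. If it fails, we stop. Otherwise we continue with Step 3 or Step 4, according to which term gives the minimum in $\kappa$.

**Step 3: the case $\kappa=1/\|\lambda\|$.** The pair of controls $e_1,-e_1$ leaves $z_2$ unchanged. It changes $z_1$ by $+1$ or $-1$, each with probability $\|\lambda\|(1-\|\lambda\|)$, and otherwise leaves it unchanged. By (4.4) and (4.5), $|Y|\lesssim\sqrt n$. Repeating the pair gives a lazy simple random walk, which reaches $z_1=0$ within $Cn/\|\lambda\|$ steps with probability at least $1/2$. When it does, we proceed in the same way with $e_2,-e_2$. We can take $T=Cn\kappa$ and $p=1/8$.

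**Step 4: the case $\kappa=\log(2+n\sigma)$.** A *round* uses every element of $P_m$ once, in consecutive pairs $a,-a$. The characteristic function of its displacement is $\psi=\prod|\mathbb Ee^{i\omega\cdot\xi_a}|^2\ge0$, with one factor for each pair. By (4.3),
$$1-g\le\psi\le e^{-g},\qquad g=\sum_{l=1}^3w_l\big(1-\cos(\omega\cdot f_l)\big).$$
Use the coordinates $\omega_l=\omega\cdot f_l\in[-\pi,\pi]$, $l=1,2$. Since $w_3\le w_2\le w_1$, we have $g\asymp w_1\omega_1^2+w_2\omega_2^2$. The law of the displacement after $j$ rounds is
$$p_j(y)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\psi^j\cos\big(\omega_1y^{(1)}+\omega_2y^{(2)}\big)\,d\omega_1d\omega_2 .$$
Set $W=\sqrt{w_1w_2}$. From $\psi\le e^{-g}$ and $1-\cos t\le t^2/2$, we obtain for $j\ge1$
$$p_j(0)\lesssim\frac1{\sqrt{(1+jw_1)(1+jw_2)}},\qquad p_j(0)-p_j(y)\lesssim\frac{Q(y)}{j^2W}. \tag{4.6}$$
If $jw_2\ge1$, integrating $\psi^j\geq(1-g)^j$ over the rectangle $\{w_l\omega_l^2\le1/(4j),\ l=1,2\}$ gives $p_j(0)\gtrsim1/(jW)$.

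Recall that $nw_2\gtrsim1$, by (4.2) and (4.4). Take $k=\lceil C_2n\rceil$ with $C_2$ large. Then (4.5) and (4.6) imply $p_j(-Y)\gtrsim1/(jW)$ for $j\ge k$. Splitting the second sum below at $j=1/w_2$, we get
$$\sum_{j=k}^{2k}p_j(-Y)\gtrsim\frac1W,\qquad\sum_{j=0}^{2k}p_j(0)\lesssim\frac{\log(2+kw_2)}W\lesssim\frac\kappa W .$$
Decompose according to the first visit to $0$. This shows that the first sum is at most the second one multiplied by the probability of visiting $0$ within $2k$ rounds. That probability is therefore $\gtrsim1/\kappa$. Stopping at the first visit, we can take $T=Cn$ and $p=1/(C\kappa)$.

**Step 5: confinement.** In both cases $T\lesssim n\kappa\lesssim\lambda$, by (4.2). The partial sums of the controls are bounded, by Lemma 4.2 and because the later controls come in opposite pairs. Each step differs from its mean by at most $\sqrt2$. Hence the chain always stays within distance $O(\lambda+T)=O(\lambda)$ of the origin. $\square$

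The next result goes in the opposite direction and applies to every strategy.

**Proposition 4.4.** *Consider the free chain on $\mathbb Z^N$ with $\lambda\ge1$. Let $\pi$ be one of the forms $z_i$, $z_i-z_j$, and set $s_\pi=\max_{a\in A}\|\lambda\pi(a)\|$. For every integer $k\ge1$ and every $r>0$, there is a set $E\subset\mathbb Z$ such that:*

*(i) every interval of length $\lambda$ contains at most $Ck^{d-1}(1+r)$ points of $E$, with $C$ independent of $k$ and $r$;*

*(ii) if $\pi(Z_0)\notin E$, then, for every strategy,*
$$\mathbb P\big(\pi(Z_j)=0\text{ for some }j\le k\big)\le ks_\pi/r^2 .$$

*Proof.* The group generated by $\pi(A)\subset K$ is free, of rank at most $d$. Let $\Gamma_k$ be the set of sums of at most $k$ elements of $\pi(A)$. In a fixed basis of the group, these sums have coordinates $O(k)$. Once all coordinates but one are chosen, only $O(1)$ values of the last one give a sum in a prescribed unit interval. Hence such an interval contains $O(k^{d-1})$ points of $\Gamma_k$.

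Let $E$ be the set of integers within distance $r$ of $-\lambda\Gamma_k$. Then (i) follows if $r\le\lambda$, and it is trivial otherwise.

We have $\pi(Z_j)=\pi(Z_0)+\lambda\sum_{l<j}\pi(a_l)+M'_j$, where $M'$ is a martingale with $\mathbb E|M'_k|^2\le ks_\pi$ by (3.2). If $\pi(Z_0)\notin E$ and $\pi(Z_j)=0$ with $j\le k$, then $|M'_j|>r$. Kolmogorov's inequality gives (ii). $\square$

## 5 Convergence of the scheme and loss of the thin strata

Set
$$\varepsilon(h,\Delta x)=h\max_{S\text{ open}}n(\lambda_S)\kappa(\lambda_S).$$

**Proposition 5.1.** *If $h$ and $\Delta x/h$ are small enough, the solution of (3.1) satisfies*
$$|u(x)-u(y)|\le C\big(|x-y|+\varepsilon(h,\Delta x)\big),\qquad x,y\in\mathbb R^N.$$

*Proof.* Since $\Delta x\le h\lesssim\varepsilon$, it is enough to consider nodes. By the triangle inequality, we may assume that $x-y$ lies in the plane of $e_i,e_N$ for some $i<N$. We use only the polygon in this plane. By (3.4), it suffices to reach $y$ from $x$ in an expected number of steps $\lesssim(|x-y|+\varepsilon)/h$.

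Let $b_-$ and $b_+$ be the smallest and largest speeds of the open strata. Let $R'$ be given by Proposition 4.3 for $R=b_+/b_-$. Choose an $N$-dimensional face $F$ with $y\in\overline F$, and let $S$ be the stratum containing $F$. The controls of $S$ are available at all nodes of $\overline F$. Let $q$ be an integer nearest to $\lambda_S$, and set
$$y'=y+2R'q\,\Delta x\,(\pm e_i\pm e_N).$$
For small $h$, the signs can be chosen so that $\overline F$ contains the planar disc of centre $y'$ and radius $R'b_Sh$. An *attempt* consists of three stages.

1. While the distance from $y'$ is at least $b_+h$, use any available open stratum and a direction making an angle at most $\pi/8$ with the direction of $y'$. The mean step reduces the distance by at least $b_-h/2$. The actual step therefore reduces it by at least $b_-h/2-\sqrt2\,\Delta x\ge b_-h/4$.
2. Apply Proposition 4.3 with origin $y'$ and the controls of $S$. This is allowed because the chain stays in $\overline F$. If it does not end at $y'$, the attempt fails.
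3. Make $2R'$ steps towards $y$ along $e_i$, and then $2R'$ steps along $e_N$, with the controls of $S$. The attempt fails as soon as a step does not have length exactly $q\Delta x$. Each step has this length with probability at least $1/2$.

Conditionally on the past, an attempt reaches $y$ with probability at least $2^{-4R'}p$. A failed attempt ends within distance $Ch$ of $y'$, and we then start a new one. The first attempt takes at most $C|x-y|/h+T+C$ steps, and each later one at most $T+C$. The expected total is $\lesssim|x-y|/h+T/p$, as required. $\square$

**Theorem 5.2.** *Assume [H0]–[H2], and let $h\to0$ and $\Delta x/h\to0$. If $\varepsilon(h,\Delta x)\to0$, then $u_{h,\Delta x}\to\mathbf U$ locally uniformly. In particular, this holds in each of the following cases:*

*(i) $h^d/\Delta x\to0$;*

*(ii) $h^{d+1/2}/\Delta x\to0$, and $\|\lambda_S\|$ is bounded away from zero for every open stratum $S$.*

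*Proof.* By (4.2), $\varepsilon\lesssim(h^d/\Delta x)^{1/(d-1)}$, so (i) implies $\varepsilon\to0$. In case (ii), $\kappa(\lambda_S)$ is bounded and $\sigma(\lambda_S)\ge\|\lambda_S\|$. Hence $\varepsilon\lesssim(h^{d+1/2}/\Delta x)^{2/(2d-1)}\to0$.

Assume now that $\varepsilon\to0$. By Proposition 5.1 and the Ascoli argument, every sequence of solutions has a subsequence converging locally uniformly to a bounded Lipschitz function $v$. We show that $v=\mathbf U$.

**Step 1: $v\ge\mathbf U$.** Take nodes $x_h\to x$, and run the chain from $x_h$ with minimizing controls in (3.1). Then $u(x_h)=\mathbb EJ$, where
$$J=\sum_{k\ge0}h\,\ell_{S_k}(X_k)\prod_{j<k}(1-c_{S_j}h)$$
is uniformly bounded. By (3.3) and $\Delta x\le h$, the event $\max_{k\le h^{-3/2}}|M_k|\le h^{1/8}$ has probability $1-O(h^{1/4})$. We can therefore choose a realization in this event with $J\le u(x_h)+o(1)$.

For this realization, let $(X^h,D^h,L^h)$ start at $(x_h,0,0)$ and have derivative
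$$(b_{S_k}a_k,c_{S_k},\ell_{S_k}(X_k))\in\mathbf{BCL}(X_k)\quad\text{on }(kh,(k+1)h).$$
Then $X^h(t)-X_{\lfloor t/h\rfloor}\to0$ locally uniformly in $t$. Along a subsequence, $(X^h,D^h,L^h)$ converges locally uniformly, and its derivatives converge weakly-$*$. Since $\mathbf{BCL}$ is upper semicontinuous with compact convex values, the limit $(X,D,L)$ is a trajectory from $x$, by the convergence theorem for differential inclusions [2, Section 1.4]. The products in $J$ converge locally uniformly to $e^{-D}$, and they decay exponentially in time, uniformly in $h$. Thus $J$ tends to the cost of this trajectory, and $\mathbf U(x)\le v(x)$.

**Step 2: an inequality along segments.** Let $F$ be a face contained in a stratum $S$, with $\dim F=\dim S$. We claim that
$$v(x)\le v(x+t\nu)+\int_0^t(\ell_S-c_Sv)(x+r\nu)\,dr \tag{5.1}$$
whenever $\nu\in b_S\operatorname{co}A_S$, $t\geq0$ and $[x,x+t\nu]\subset\overline F$.

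Suppose first that $\nu=b_Sa$ with $a\in A_S$, and that the segment lies in $F$. Start the chain from nodes of $F$ tending to $x$. Use the control $(S,a)$ for $\lfloor t/h\rfloor$ steps, stopping if the chain leaves $F$. The chain stays in the affine hull of $F$. By (3.3), it follows the segment uniformly in probability, so the probability of leaving $F$ tends to zero. Summing the inequalities given by (3.1) and passing to the limit, we obtain (5.1).

It follows that $-\nu\cdot\nabla v\le\ell_S-c_Sv$ almost everywhere in $F$, where the gradient and the measure are those of $F$. This inequality extends to all $\nu\in b_S\operatorname{co}A_S$ by linearity. Mollification in $F$ gives (5.1) for these velocities and all segments in $F$. Continuity gives it for segments in $\overline F$.

**Step 3: $v\le\mathbf U$.** Let $(X,D,L)$ be a trajectory. For almost every $t$, the function $v\circ X$ is differentiable at $t$ and
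$$(\dot X,\dot D,\dot L)(t)=\sum_{S\in\mathcal S(X(t))}\mu_S\,\big(\nu_S,c_S,\ell_S(X(t))\big),$$
with convex weights $\mu_S$ and $\nu_S\in b_S\operatorname{co}A_S$. We may also assume that $\dot X(t)$ is tangent to the face $G$ containing $X(t)$, since $\dot X_i=0$ almost everywhere on each level set of $X_i$.

Let $\Pi$ be the orthogonal projection onto the tangent space of $G$. It is an average of changes of sign, so $\Pi\nu_S\in b_S\operatorname{co}A_S$ by [H1]. Moreover, $\dot X(t)=\sum\mu_S\Pi\nu_S$. For each $S\in\mathcal S(X(t))$, there is a face $F\subset S$ with $\dim F=\dim S$ whose closure contains $X(t)$, and hence all of $G$.

For small $\delta>0$, the broken line from $X(t)$ with successive sides $\delta\mu_S\Pi\nu_S$ lies in $G$. Applying (5.1) to each side gives
$$v(X(t))\le v\big(X(t)+\delta\dot X(t)\big)+\delta\big(\dot L(t)-\dot D(t)v(X(t))\big)+o(\delta).$$
Since $v$ is Lipschitz, we can replace $X(t)+\delta\dot X(t)$ by $X(t+\delta)$. Hence
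$$\frac d{dt}\big(e^{-D}v(X)\big)\ge-e^{-D}\dot L\quad\text{almost everywhere}.$$
Integrating over $(0,\infty)$ and taking the infimum over the trajectories, we get $v\le\mathbf U$. $\square$

We now show that the exponents cannot be improved. Set
$$s(\lambda)=\max_{a\in A}\max_i\|\lambda a_i\|,$$
and call a sequence $\lambda\to\infty$ *resonant* if $s(\lambda)=O(\lambda^{-1/(d-1)})$. Resonant sequences of integers exist. Indeed, Dirichlet's theorem gives infinitely many integers $q$ with $\|q\alpha^k\|\le q^{-1/(d-1)}$ for $1\le k<d$. It suffices to take $\lambda=q_0q$, where the fixed integer $q_0\ge1$ satisfies $q_0A\subset\mathbb Z[\alpha]^N$.

**Theorem 5.3.** *Assume [H0]–[H2], and suppose that all open strata have the same data $b,c,\ell$. Let $\mathbf U_0$ be the value function for the single stratum $\mathbb R^N$ with these data and the control set $A$. Let $h\to0$, and assume one of the following conditions:*

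*(i) $\Delta x/h^d\to0$, and $\lambda=bh/\Delta x$ is resonant;*

*(ii) $\Delta x/h^{d+1/2}\to0$.*

*Then $u_{h,\Delta x}\to\mathbf U_0$ in $L^1_{\rm loc}(\mathbb R^N)$, whatever the data on the thin strata.*

*Proof.* In case (i), $s(\lambda)/h\lesssim(\Delta x/h^d)^{1/(d-1)}\to0$. In case (ii), we use $s(\lambda)\le1$. In both cases,
$$\frac{\Delta x}{h^d}\Big(1+\sqrt{s(\lambda)/h}\Big)\to0. \tag{5.2}$$

Let $u^0$ solve the scheme for the single stratum $\mathbb R^N$. This is the usual monotone, stable and consistent scheme for the continuous equation
$$cv+\max_{a\in A}(-b\,a\cdot\nabla v)=\ell.$$
Since $\Delta x/h\to0$, we have $u^0\to\mathbf U_0$ locally uniformly [5, 11]. The minimum in (3.1) is over a larger set of controls, so $u\le u^0$.

Run the chain from a node $x$ with the minimizing controls for $u$. Let $\tau$ be its first visit to one of the hyperplanes of Section 2. Up to time $\tau$, it is a rescaled free chain, and its controls are also admissible for $u^0$. Subtracting the two schemes and iterating, we get for every $k$
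$$0\le u^0(x)-u(x)\le C\big(\mathbb P(\tau\le k)+e^{-chk}\big). \tag{5.3}$$

Fix $t>0$ and $\delta>0$. For each hyperplane, translate it to the origin and apply Proposition 4.4 with
$$k=\lceil t/h\rceil,\qquad r=1+\sqrt{ks(\lambda)/\delta}.$$
Then $\mathbb P(\tau\le k)\le C\delta$, except for a set of starting nodes whose proportion in any fixed cube is $O(k^{d-1}(1+r)/\lambda)$. This proportion tends to zero by (5.2). Since $u^0-u$ is bounded and piecewise linear, (5.3) gives, for every cube $B$,
$$\limsup\int_B|u^0-u|\,dx\le C|B|\,(\delta+e^{-ct}),$$
with $C$ independent of $t$ and $\delta$. We conclude by letting $\delta\to0$ and $t\to\infty$. $\square$

**Corollary 5.4.** *Let the data be as in Theorem 5.3, and let $d<\gamma<d+\frac12$. There is a sequence $(h,\Delta x)\to0$ with $\Delta x\asymp h^\gamma$ such that*
$$u_{h,\Delta x}\to\mathbf U_0\ \text{ in }L^1_{\rm loc},\qquad u_{h+\Delta x/(2b),\,\Delta x}\to\mathbf U\ \text{ locally uniformly}.$$

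*Proof.* Take a resonant sequence of integers $\lambda$. An adapted mesh size remains adapted when divided by an integer, so we can choose adapted $\Delta x\asymp\lambda^{-\gamma/(\gamma-1)}$. Set $h=\lambda\Delta x/b$. Theorem 5.3(i) gives the first limit. In the second scheme the step has length $\lambda+\frac12$ cells, and Theorem 5.2(ii) applies. $\square$

For a point target, we can estimate the error from both sides. Take $N=2$, with strata $\{0\}$ and $\mathbb R^2\setminus\{0\}$. Let the speeds and discount factors be $1$, and let the cost be $0$ on the first stratum and $1$ on the second. Then $\mathbf U(x)=1-e^{-|x|_m}$, where $|\cdot|_m$ is the norm with unit ball $\operatorname{co}P_m$, while $\mathbf U_0\equiv1$.

**Theorem 5.5.** *For this problem, if $h$ is small and $\lambda=h/\Delta x$ is large,*
$$\min\{1,h\,n(\lambda)\}\ \lesssim\ \sup_{|x|\le h}|u-\mathbf U|\ \le\ \sup_{\mathbb R^2}|u-\mathbf U|\ \lesssim\ h\,n(\lambda)\kappa(\lambda)+\frac{\Delta x}{\sqrt h}.$$

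*Proof.* We have $u(0)=0$. At every node, $u(x)=1-\sup\mathbb E(1-h)^\tau$, where $\tau$ is the hitting time of $0$ and the supremum is over all strategies.

For the lower bound, apply Proposition 4.4 with $\pi=z_1-z_2$, so that $s_\pi=\sigma$. Take $k=\lfloor\delta n\rfloor$ with $\delta\in(0,1)$, and $r=\sqrt{2k\sigma}$. By (4.1) and (4.2), the number of points of $E$ in $[0,\lambda]$ is
$$\lesssim\delta n^{d-1}(1+\sqrt{n\sigma})\lesssim\delta\lambda.$$
Fix $\delta$ so small that some integer $j\in[0,\lambda]$ is not in $E$. From $x=(j\Delta x,0)$, every strategy has $\mathbb P(\tau\le k)\le1/2$. Hence
$$u(x)\ge\tfrac12\big(1-(1-h)^k\big)\gtrsim\min\{1,hn\}.$$
On the other hand, $\mathbf U(x)\le h$, which is negligible in comparison because $h$ is small and $n$ is large.

For the upper bound it suffices to consider a node $x$, since $\mathbf U$ is Lipschitz. Write $-x=t_1a+t_2a'$, with $a,a'\in P_m$, $t_1,t_2\geq0$ and $t_1+t_2=|x|_m$. Use $a$ for $\lfloor t_1/h\rfloor$ steps and $a'$ for $\lfloor t_2/h\rfloor$ steps, and let $k$ be the total number of steps. Then $|kh-|x|_m|\le2h$, and $\mathbb E|X_k|\lesssim h+\sqrt k\,\Delta x$ by (3.3). Using Proposition 5.1 and $(1-h)^k\sqrt k\lesssim h^{-1/2}$, we find
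$$u(x)\le1-(1-h)^k+(1-h)^k\,\mathbb Eu(X_k)\le\mathbf U(x)+C\Big(hn\kappa+\frac{\Delta x}{\sqrt h}\Big).$$

Conversely, for any strategy, $|x|_m\le h\tau+|M_\tau|_m$ on $\{\tau<\infty\}$. On this event,
$$(1-h)^\tau\le e^{-h\tau}\le e^{-|x|_m}+e^{-h\tau}|M_\tau|_m.$$
By (3.3), it follows that
$$\mathbf U(x)-u(x)\le\sup\sum_{j\ge0}e^{-j}\,\mathbb E\max_{l\le(j+1)/h}|M_l|_m\lesssim\frac{\Delta x}{\sqrt h}.\qquad\square$$

**Remark 5.6.** In the plane, $n\asymp n\kappa\asymp\lambda^{1/(d-1)}$ along resonant sequences, by (4.2) and $\sigma\le2s$. If $\|\lambda\|$ is bounded away from zero, then $n\asymp n\kappa\asymp\lambda^{2/(2d-1)}$. In these two regimes, the respective conditions $h^d/\Delta x\to0$ and $h^{d+1/2}/\Delta x\to0$ are therefore necessary and sufficient for uniform convergence in the point target problem. For other sequences, we leave open when the logarithmic factor is needed.

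**Remark 5.7.** These results do not contradict [8, Theorem 3.4], where the sets of velocities are convex. The proof given there uses that, on a thin stratum, the upper half-relaxed limit of the discrete solutions is attained along points of that stratum. This property does not follow from monotonicity, stability and consistency. In Theorem 5.5, $u(0)=0$, while the upper half-relaxed limit at $0$ is positive if $hn(\lambda)\not\to0$. Proposition 5.1 supplies the property when $\varepsilon\to0$.

## 6 Consequences for the software `HJSD`

The following examples concern the scheme (3.1) in the whole plane and in exact arithmetic. They are consequences of the previous theorems and involve no computation.

**Example 1.** Take $h=\sqrt{\Delta x}$. If $m\ge16$ is a multiple of $4$, then $d>2$, and Theorem 5.2(i) gives convergence for every problem satisfying [H0]–[H2]. This covers the value $m=64$ of the planar tests in [8].

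If $m=8$ or $m=12$, then $d=2$. For the point target we have $\lambda=1/h$, and $hn(\lambda)\asymp1$ along resonant sequences. By Theorem 5.5, the scheme does not converge locally uniformly. For $m=8$, the denominators of the convergents of $\sqrt2$ give an explicit sequence:
$$h=\frac1{2q},\qquad\Delta x=\frac1{4q^2},\qquad q=2,5,12,29,70,169,\dots$$

**Example 2.** For the point target with $h=\sqrt{\Delta x}$ small, Theorem 5.5 and (4.2) give
$$h^{1-\frac2{2d-1}}\lesssim\sup_{\mathbb R^2}|u-\mathbf U|\lesssim h^{1-\frac1{d-1}}.$$
By Remark 5.6, both orders are attained along suitable sequences. For $m=64$, they are $29/31$ and $14/15$. In particular, for no fixed $m$ considered here is the scheme of first order in $h$ on this problem.

**Example 3.** Test 2 of [8] has a target point $P_0=(0,\frac34)$ with zero cost, two fast segments, and one open stratum with $b=\ell=1$ and $c=10^{-4}$. Moving straight to the target shows that
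$$\mathbf U(x)\le\frac{|x-P_0|}{\cos(\pi/m)}<3\quad\text{on }[-1,1]^2,$$
whereas $\mathbf U_0\equiv10^4$. On adapted meshes with $\Delta x=h^3$, the scheme converges to $\mathbf U$ with $16$ directions. With $12$ directions, it converges in $L^1_{\rm loc}$ to the constant $10^4$.

Increasing the number of directions does not always help, because $\varphi$ is not monotone. With $\Delta x=h^9$, the limit is $\mathbf U$ for $m=44$, where $d=10$. It is $10^4$ for $m=48$ and $m=60$, where $d=8$.
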